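# Committee Formation Time in Sharded Blockchain Networks with One Seat per Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharded blockchain fills $m$ committees of $c$ seats by proof-of-work, and a processor that draws a full committee must try again. In the blockchain-selection game of Ni et al., the duration of this phase is identified with $f$, the mean number of puzzles per processor. We determine the duration when identical, memoryless processors stop mining once they are seated. With exactly $mc$ processors, its mean is

$$m\,\frac{f}{f-1}\Big(\frac{\pi^2}{6}-\mathrm{Li}_2(1/f)\Big)\big(1+O(1/\log m)\big)$$

puzzle times, uniformly in $c$. We also obtain its distribution in closed form, up to a total variation error of $O(1/\log m+(\log c)/m)$. The resulting laws interpolate between Kolmogorov's theta distribution and the square of the logistic distribution function, with a transition at $c\asymp\log m$. As $m\to\infty$, the mean duration is $O(f)$ if and only if $\Omega(mc)$ spare processors take part. Finally, for fixed $c$ and no spare processors, inserting this duration into the game lets a blockchain with a fixed relative lead in size attract all but a bounded number of processors, whatever its fees.

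**Index Terms:** Sharding, ELASTICO, double Dixie cup problem, dispersion time, evolutionary game.

## I. Introduction

Sharding raises the throughput of a permissionless blockchain by letting many committees validate transactions at once. In ELASTICO [1], the committees are rebuilt in every epoch from proof-of-work (PoW) solutions, so the gain depends on how quickly they fill. Ni et al. [2] build an evolutionary game on this protocol. In their description, $n=mc$ processors are distributed over $m$ committees of size $c$, and a processor solves a further puzzle if the committee it draws is full. They take the mean formation time to be $Tf$, where $T$ is the mean time per puzzle and $f$ is the mean number of puzzles per processor.

The number of puzzles is well understood, since counting them is the double Dixie cup problem. For fixed $c$, its mean and limit law are due to Newman and Shepp [3] and to Erdős and Rényi [4], and Ilienko [5] obtains the limiting point process of completion times. Gumbel limits for growing $c$ go back to Ivchenko, and recent treatments are given by Long [6] and by Castro and Marinho [7].

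However, $Tf$ is the mining time of an average processor, whereas the phase ends when the last processor is seated. Near the end, few processors are mining and few committees can accept them. The closest work on this effect is by Rivera, Stauffer, Sauerwald and Sylvester [8], who show that the mean parallel dispersion time of the complete graph on $m$ vertices is asymptotic to $\pi^2m/6$. In continuous time this is essentially our case $c=1$. The duration is then a sum of independent exponential variables, whose limit law is classical [9], [10]. For $c>1$, the rates depend on how the vacancies are spread over the committees, and we are not aware of a corresponding result. Fast parallel allocation algorithms such as [11] leave slack in the bins, and the storage obstacle to scaling ELASTICO found in [12] is of a different nature.

In this paper, we ask how long the procedure described in [2] takes, for an arbitrary committee size. We show that the number of open committees, read backwards from the last seat, is a Markov chain. We couple this chain with a Bernoulli walk whose only parameter is $f$, and we solve the resulting model exactly. This gives the mean and the distribution of the formation time with explicit error rates. We then determine the effect of spare processors and revisit the game of [2].

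## II. Preliminaries of Committee Formation

### A. Seat Assignment

There are $m\ge2$ committees with $c\ge1$ seats each, and $n=mc$. Every PoW solution names a committee, uniformly and independently. The solution wins a seat if that committee is *open*, i.e., not yet full. We define $f$ as the expected number of solutions needed to fill all seats, divided by $n$, and we put

$$p=1-1/f .$$

Throughout, $C$ denotes an absolute constant that may change between lines. We write $H_j$ for the $j$th harmonic number, with $H_0=0$, and we set $L=H_m$. The variables $Z_1,Z_2,\dots$ are independent exponentials of mean one, independent of everything else.

### B. Average Number of Puzzles

We use the Poisson embedding of Holst [13]. Let $\Pi_1,\dots,\Pi_m$ be independent unit-rate Poisson processes in an auxiliary time $u$. Committee $i$ has $v_i(u)=(c-\Pi_i(u))^+$ vacancies. It closes at a time with density $\phi(u)=u^{c-1}e^{-u}/(c-1)!$ and distribution function $F$. Let $U_1>\dots>U_m$ be the ordered closing times. Wald's identity gives $\mathbb EU_1=cf$.

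Since $\phi$ is log-concave, $\phi/F$ is nonincreasing and the hazard rate

$$\lambda(u)=\frac{\phi(u)}{1-F(u)}=\mathbb P\big(\Pi_1(u)=c-1\mid \Pi_1(u)<c\big)$$

is nondecreasing. Hence the inverse $Q$ of $-\log(1-F)$ is concave, with $Q(0)=0$ and $Q'\ge1$. Jensen's inequality gives $Q(1)\ge\mathbb EQ(Z_1)=c$.

We can write $U_j=Q(X_j)$, where $X_j$ is the $j$th largest of $m$ unit exponentials. By Rényi's representation, $X_j$ has the law of $\sum_{i=j}^mZ_i/i$. Its variance is at most $\pi^2/6$, so

$$L_j:=\mathbb EX_j=L-H_{j-1}\ge\log(m/j),\qquad \mathbb E(X_j-L_j)^\pm\le1. \tag{1}$$

As $Q(x)-x$ is nondecreasing, $\mathbb EU_1-L\ge c-1$. Also $\mathbb E(U_1-c)^2\le mc$. Therefore

$$L-1\le c(f-1)\le\sqrt{mc},\qquad \frac1{3c}\le p\le\sqrt{m/c}. \tag{2}$$

## III. System Model and Problem Formulation

### A. Formation Time

We consider $n+s$ processors, where the integer $s\ge0$ is the number of *spare* processors. The setting of [2] is $s=0$. Each unseated processor finds solutions according to an independent Poisson process of rate $1/T$, and it stops when it wins a seat. Let $TD$ be the time at which the last seat is filled.

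The stopping rule is essential. If all $n$ processors kept mining and could hold several seats, the mean time would be exactly $Tf$.

Let $J_k$ be the number of open committees when exactly $k$ seats are vacant. At this stage each open committee gains a member at rate $(k+s)/(mT)$. The sequence of vacancy vectors is thus the jump chain of $v(u)$, whatever the value of $s$, and

$$\frac Dm\overset{d}{=}\sum_{k=1}^n\frac{Z_k}{(k+s)J_k}. \tag{3}$$

### B. Comparison Model

Let $S_1=1$, and let the increments $S_{k+1}-S_k$ be independent Bernoulli variables of mean $p$. We call $S$ the *walk with parameter $p$*, and we define

$$W=\sum_{k=1}^\infty\frac{Z_k}{(k+s)S_k}. \tag{4}$$

Summing the binomial probabilities gives, for integers $i\ge1$,

$$\mathbb E\frac1{S_k}=\frac{1-(1-p)^k}{pk},\qquad 
\mathbb E\frac1{S_k^{\,i}}\le\mathbb E\frac{i!}{S_k(S_k+1)\cdots(S_k+i-1)}\le\frac{i!}{(pk)^i}. \tag{5}$$

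Our tasks are to compare $D/m$ with $W$ and to find the law of $W$.

## IV. Analysis of the Formation Time

### A. Evolution of the Open Committees in Reverse Order

For $1\le j<m$ and $j\le k\le cj$, let $\nu_{k,j}$ be the probability measure on $(0,\infty)$ with density proportional to $F(u)^{m-j}\phi(u)^ju^{j-k}$. We write $\nu_{k,j}(\cdot)$ for the mean of a function under this measure.

**Lemma 1.** *The sequence $J_1,\dots,J_n$ is a Markov chain with $J_1=1$ and increments in $\{0,1\}$. For $j<m$, the probability of a step from $J_k=j$ to $J_{k+1}=j+1$ is*

$$p_{k,j}=\frac{m-j}{j}\,\nu_{k,j}(\phi/F)=1-\Big(c-\frac kj\Big)\nu_{k,j}(1/u). \tag{6}$$

*Proof.* Fix a vacancy vector $v$ with sum $k$ and with $j$ positive entries. The expected auxiliary time spent at $v$ is

$$G(v)=\int_0^\infty F(u)^{m-j}\prod_{i:v_i>0}\frac{e^{-u}u^{c-v_i}}{(c-v_i)!}\,du .$$

The integrand is proportional to the density of $\nu_{k,j}$. Every possible transition has rate one. Hence $v$ is visited with probability $jG(v)$, and the transition $v+e_i\to v$ occurs with probability $G(v+e_i)$.

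Adding $e_i$ multiplies the integrand by $\phi/F$ if $v_i=0$, and by $(c-v_i)/u$ otherwise. Summing over the two kinds of indices gives the two expressions in (6), conditionally on a visit to $v$. They depend only on $(k,j)$. By the Markov property, further conditioning on the states after $v$, which determine $J_1,\dots,J_{k-1}$, does not change them. ∎

We next show that these probabilities are nearly constant. The error must be small relative to $p$, because $p$ itself tends to zero for large committees.

**Lemma 2.** *There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$, $c\ge1$ and $j\le k\le cj$. If $j\le m/100$, then $p_{k,j}\ge p/L$. If $j\le\sqrt m$, then $p_{k,j}\ge p/3$ and*

$$|p_{k,j}-p|\le\frac{Cp}{L}\Big(\log(2j)+\frac{pk}{j}\Big). \tag{7}$$

*Proof.* Put $a(u)=1-(c-1)/u$.

First, we bound $p_{k,j}$ in terms of order statistics. The density of $U_j$ is $j\binom mjF^{m-j}(1-F)^{j-1}\phi$. The measure $\nu_{j,j}$ arises from this law by reweighting with $\lambda^{j-1}$, and from $\nu_{k,j}$ by reweighting with $u^{k-j}$. Both weights are nondecreasing, so $\nu_{j,j}$ stochastically dominates both laws. By (6),

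$$p_{k,j}\ge p_{j,j}=\nu_{j,j}(a),\qquad p_{k,j}\le p_{j,j}+\Big(\frac kj-1\Big)\nu_{j,j}(1/u),$$

and $p_{j,j}\le\frac{m-j}{j}\mathbb E[(\phi/F)(U_j)]=\mathbb E\lambda(U_{j+1})$. Thus

$$\mathbb Ea(U_j)\le p_{k,j}\le\mathbb E\lambda(U_1)+\frac kj\,\mathbb E\frac1{U_j}. \tag{8}$$

Second, we compare $\lambda$ with $a$. Let $u\ge c$. Given $\Pi_1(u)<c$, the variable $c-\Pi_1(u)$ has mean $c-u+u\lambda(u)$. The ratios of its successive probabilities are at most $(c-1)/u$, so it is dominated by a geometric variable of mean $1/a(u)$. Hence $\lambda\le a+1/(ua)$. For $u=Q(x)$ with $x\ge1$, it follows that

$$x-1=\int_{Q(1)}^u\lambda\le(u-c)\lambda(u)\le ua(u)\lambda(u)\le ua(u)^2+1 .$$

Write $\psi=a\circ Q$ and $p_0=\psi(L)$. We obtain

$$\frac1{Q(L)}\le\frac{p_0^2}{L-2},\qquad \lambda(Q(x))\le\psi(x)\Big(1+\frac1{L-2}\Big)\quad(x\ge L). \tag{9}$$

The function $\psi$ is concave and nondecreasing, with $\psi(1)>0$. Comparison with its chord over $[1,L]$ gives

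$$|\psi(x)^+-p_0|\le p_0\,\frac{|x-L|}{L-1} \tag{10}$$

for $x\ge1$. For $0<x<1$, the same bound holds because $0\le\psi^+\le p_0$.

Third, we estimate the three expectations in (8). By (1), (9) and (10),

$$\mathbb E\lambda(U_1)\le\mathbb E\lambda\big(Q(\max(X_1,L))\big)\le p_0(1+C/L). \tag{11}$$

By (1) and (10), $\mathbb Ea(U_j)^+\ge p_0(L_j-2)/(L-1)$. The function $a$ is negative only for $u<c-1$, where $F\le1-1/e$. Moreover, $-a\phi=\phi'$ and $\phi(c-1)\le\lambda(Q(L))\le2p_0$. For $j\le m/100$ and large $m$, this gives

$$\mathbb Ea(U_j)^-\le2p_0\,j\binom mj(1-1/e)^{m-j}\le2p_0\,me^{-m/3}\le\frac{p_0}{L-1}.$$

Consequently,

$$\mathbb Ea(U_j)\ge p_0\,\frac{L_j-3}{L-1}\qquad(j\le m/100). \tag{12}$$

Now let $j\le\sqrt m$, so that $L_j\ge L/3\ge2$ for large $m$. The weights $w_i=1/(iL_j)$, $j\le i\le m$, sum to one and are at most $1/2$. By log-convexity, $\Gamma(1-w)\le\pi^w$ for $0\le w\le1/2$. The weighted arithmetic-geometric mean inequality then gives

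$$\mathbb E\frac1{X_j}\le\frac1{L_j}\prod_i\Gamma(1-w_i)\le\frac{\pi}{L_j}.$$

Concavity gives $Q(x)\ge Q(L)\min(1,x/L)$. Hence, by (9),

$$\mathbb E[1/U_j]\le Cp_0^2/L\qquad(j\le\sqrt m). \tag{13}$$

Finally, $p=a(\mathbb EU_1)-1/\mathbb EU_1$. Jensen's inequality yields $\mathbb Ea(U_1)-\mathbb E[1/U_1]\le p\le a(Q(L))$, and so

$$p_0(1-C/L)\le p\le p_0. \tag{14}$$

Substituting (11)–(14) into (8) and using (1) proves all three assertions. ∎

### B. Approximation for All Committee Sizes

**Theorem 1.** *Let $m\ge2$, $c\ge1$, $s\ge0$ and $\varepsilon=1/\log m+(\log c)/m$. There is a coupling with $\mathbb E|D/m-W|\le C\varepsilon$. The total variation distance between the laws of $D/m$ and $W$ is at most $C(1+s)\varepsilon$.*

*Proof.* We use the same variables $Z_k$ in (3) and (4). For the first assertion, it suffices to couple $J$ and $S$ so that

$$\Delta:=\sum_{k\ge1}\frac1k\,\mathbb E\Big|\frac1{J_k}-\frac1{S_k}\Big|\le C\varepsilon,$$

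where $1/J_k$ is read as zero for $k>n$. If $m<m_0$, then (2) and (5) give $\Delta\le C(1+\log c)$ under any coupling, which is enough. We may therefore assume that $m$ is large.

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. At step $k$, let $J$ increase if $\xi_k\le p_{k,J_k}$, where $p_{k,m}=0$. Drive $S$ and a walk $B$ with parameter $p/3$ by the same variables. Put $r=\lfloor\sqrt m\rfloor$ and $K=r/p$, so that $K\le n$ by (2). A hat denotes the minimum with $r$. Lemma 2 gives $\hat J_k,\hat S_k\ge\hat B_k$, and (5) gives

$$\mathbb E\hat B_k^{-i}\le C(1+pk)^{-i}\qquad(k\le K,\ 1\le i\le4). \tag{15}$$

Consider first $k\le K$, and write $t=pk$. By (7), $p_{l,j}\le Cp(1+t)$ for $l\le k$ and $j\le r$. Hence

$$\mathbb E\hat J_k-1\le Ct(1+t). \tag{16}$$

For $l<k$, let $Y_l=\mathbf 1\{J_l<r\}\,|p_{l,J_l}-p|$. From (16), $\mathbb E\log^2(2\hat J_l)\le C\,\mathbb E\hat J_k^{1/2}\le C(1+t)$. From (15), $\mathbb E(pl/\hat J_l)^2\le C$. Thus (7) yields

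$$\mathbb EY_l^2\le C(p/L)^2(1+t).$$

The difference $|\hat J_k-\hat S_k|$ is at most the number of steps $l<k$ at which $J_l<r$ and exactly one of $J,S$ increases. Indeed, this difference cannot grow once $J$ has reached $r$. Given all the uniform variables except $\xi_l$, step $l$ is counted with probability $Y_l$.

Let $B_k^{(l)}$ be $B_k$ with its $l$th increment deleted. It does not depend on $\xi_l$, and $B_k/2\le B_k^{(l)}\le B_k$. By the Cauchy–Schwarz inequality and (15),

$$\mathbb E\Big|\frac1{\hat J_k}-\frac1{\hat S_k}\Big|\le\sum_{l<k}\mathbb E\frac{Y_l}{(\hat B_k^{(l)})^2}\le\frac CL\,\frac{t}{(1+t)^{3/2}} .$$

Removing the hats costs at most $[\mathbb P(J_k\ge2)+\mathbb P(S_k\ge2)]/r$, which is at most $C\min(1,t)/r$ by (16). Since $\sum_kp(1+pk)^{-3/2}\le2$, the terms with $k\le K$ contribute at most $C/L+C(1+\log r)/r$ to $\Delta$.

For $k>K$, we have $\mathbb E[1/S_k]\le1/(pk)$. By Lemma 2, $J$ dominates a walk with parameter $p/L$ until it exceeds $m/100$. Hence $\mathbb E[1/J_k]\le L/(pk)+100/m$ for $k\le n$. These terms contribute at most $CL/r+100H_n/m$. Altogether, $\Delta\le C\varepsilon$.

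For the second assertion, note that $J_1=S_1=1$. Both (3) and (4) equal $Z_1/(1+s)$ plus a remainder independent of $Z_1$. Shifting an exponential variable of rate $1+s$ by $\delta$ changes its law by at most $(1+s)|\delta|$ in total variation. Conditioning on the two remainders completes the proof. ∎

### C. Closed Form of the Distribution

Although the rates in (4) are random, the generator of the comparison model has eigenfunctions in product form. They lead to the following theorem. Its case $p=1$ is the classical series for a death process with quadratic rates [9], [10].

**Theorem 2.** *Let $0<p\le1$, let $s\ge0$ be an integer, and put $y=(1-p)/p$. For $x>0$ and $q=e^{-x}$,*

$$\mathbb P(W>x)=\frac1{p^{s+1}}\sum_{l\ge1}(-1)^{l-1}q^{l(l+s)}\left[\frac{\binom{l+s}{s}}{(1+yq^l)^{l+s+1}}+\frac{\binom{l+s-1}{s}}{(1+yq^l)^{l+s}}\right]. \tag{17}$$

*Moreover,*

$$\mathbb EW=\frac1p\sum_{k\ge1}\frac{1-(1-p)^k}{k(k+s)}. \tag{18}$$

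*Proof.* Equation (18) follows from (5).

For $1\le j\le k$, choose $(S_1,\dots,S_k)$ uniformly among the $\binom{k-1}{j-1}$ paths ending at $j$. This is the law of the walk given $S_k=j$. Let $R_{k,j}(x)$ be the probability that the first $k$ terms of (4) then sum to more than $x$. Since $S_{k-1}=j-1$ with probability $(j-1)/(k-1)$, we have $R'=AR$ and $R(0)=1$, where

$$(A\Phi)(k,j)=(k+s)j\Big[\frac{j-1}{k-1}\Phi(k-1,j-1)+\frac{k-j}{k-1}\Phi(k-1,j)-\Phi(k,j)\Big].$$

Terms with a zero numerator are omitted. The system is triangular, so its solution is unique.

Let $z^{\underline b}=z(z-1)\cdots(z-b+1)$. For $l\ge1$ and $b\ge0$, define

$$\Phi_{l,b}(k,j)=\frac{(k+s)!}{(k-1)!}\,\frac{j!}{(j+l+b+s)!}\,(j-1)^{\underline{l-1}}\,(k-j)^{\underline b}.$$

The three terms of $A\Phi_{l,b}$ equal $\Phi_{l,b}$ multiplied by $(j-l)(j+l+b+s)$, by $j(k-j-b)$ and by $-j(k+s)$, respectively. Adding them gives

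$$A\Phi_{l,b}=-l(l+b+s)\,\Phi_{l,b}. \tag{19}$$

Let $\beta_{\alpha,\alpha'}$ denote a $\mathrm{Beta}(\alpha,\alpha')$ variable. We claim that

$$R_{k,j}(x)=\sum_{l=1}^j(-1)^{l-1}q^{l(l+s)}\Phi_{l,0}(k,j)\Big[\tbinom{l+s}{s}\mathbb E(1-q^l\beta_{l+s+1,j})^{k-j}+\tbinom{l+s-1}{s}\mathbb E(1-q^l\beta_{l+s,j+1})^{k-j}\Big]. \tag{20}$$

The $b$th moment of either beta variable is $(j+l+s)!/(j+l+b+s)!$ times a factor free of $j$. By the binomial theorem, the right side of (20) is therefore a combination of the functions $q^{l(l+b+s)}\Phi_{l,b}(k,j)$ with coefficients free of $(k,j)$. Only finitely many terms are nonzero at each state. By (19), it solves $R'=AR$.

At $x=0$, the two expectations equal $(j+l+s)!/(k+l+s)!$ times $(k-1)!/(j-1)!$ and $k!/j!$, respectively. Apart from its sign, the $l$th term of (20) is then

$$(j-1)^{\underline{l-1}}\frac{(k+s)!}{(k+l+s)!}\Big[j\tbinom{l+s}{s}+k\tbinom{l+s-1}{s}\Big]=\theta_{l-1}+\theta_l,
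\qquad \theta_l=\tbinom{l+s}{s}\frac{(j-1)^{\underline l}\,(k+s)!}{(k+l+s)!}.$$

Here we used $l\binom{l+s}{s}=(l+s)\binom{l+s-1}{s}$. Since $\theta_0=1$ and $\theta_j=0$, the alternating sum telescopes to one. This proves (20).

Now fix $x>0$, and let $k\to\infty$ with $j/k\to p$. Then $\Phi_{l,0}(k,j)\to p^{-s-1}$, and $0\le\Phi_{l,0}(k,j)\le((k+s)/j)^{s+1}$ for every $l$. For fixed $\alpha$, the variable $j\beta_{\alpha,j}$ converges in law to a gamma variable of shape $\alpha$. Hence

$$\mathbb E(1-q^l\beta_{\alpha,j})^{k-j}\to(1+yq^l)^{-\alpha},$$

and likewise for $\beta_{\alpha,j+1}$. These expectations are at most one, so dominated convergence shows that (20) tends to the right side of (17).

Finally, $\mathbb P(W>x)=\lim_k\mathbb ER_{k,S_k}(x)$ and $S_k/k\to p$ almost surely. Bounded convergence gives (17). ∎

We now specialize to the setting of [2]. Recall that $\mathrm{Li}_2(z)=\sum_{k\ge1}z^k/k^2$.

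**Corollary 1.** *For $s=0$, uniformly in $m\ge2$ and $c\ge1$,*

$$\mathbb ED=m\Lambda(f)\big(1+O(1/\log m)\big),\qquad \Lambda(f)=\frac f{f-1}\Big(\frac{\pi^2}6-\mathrm{Li}_2(1/f)\Big).$$

*The order of the error term is attained at $c=1$.*

*Proof.* By (18),

$$\mathbb EW=\Lambda(f)=\frac1p\int_0^p\frac{-\log w}{1-w}\,dw\ge1+\log\frac1p. \tag{21}$$

By (2), $\log c\le\log m+2\log(1/p)$. Hence $\varepsilon\le C\Lambda(f)/\log m$, and Theorem 1 applies. For $c=1$, we have $J_k=k$ and $f=L$. Then $\mathbb ED/m=\pi^2/6+O(1/m)$, whereas $\Lambda(f)=\pi^2/6+(\pi^2/6-1)/L+O(L^{-2})$. ∎

**Corollary 2.** *Let $s=0$ and $m\to\infty$.*

1. *If $c/\log m\to0$, then $\mathbb ED\sim\pi^2m/6$ and, for $x>0$,*
$$\mathbb P(D\le mx)\to\sum_{l\in\mathbb Z}(-1)^le^{-l^2x}.$$

2. *If $c/\log m\to\gamma\in(0,\infty)$, let $f_\gamma>1$ solve $f_\gamma-1-\log f_\gamma=1/\gamma$, and put $y=1/(f_\gamma-1)$. Then $\mathbb ED\sim m\Lambda(f_\gamma)$ and, for $x>0$,*
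$$\mathbb P(D\le mx)\to1+(1+y)\sum_{l\ge1}(-1)^le^{-l^2x}\frac{2+ye^{-lx}}{(1+ye^{-lx})^{l+1}}.$$

3. *If $c/\log m\to\infty$, then $\mathbb ED\sim\frac m2\log(c/\log m)$. If also $\log c=o(m)$, then, for $z\in\mathbb R$,*
$$\mathbb P\Big(\frac Dm-\frac12\log\frac{c}{2\log m}\le z\Big)\to\frac1{(1+e^{-z})^2}.$$

*Proof.* In the first case, $p\to1$ by (2). For the other cases, (10) and (14) give $p\sim a(Q(\log m))$. Here $Q(\log m)$ is the upper $1/m$ quantile of the gamma law. It is known that $Q(\log m)\sim cf_\gamma$ in the second case and $Q(\log m)-c\sim\sqrt{2c\log m}$ in the third; see, e.g., [7, proof of Lemma 4.1]. Hence $f\to f_\gamma$ and $p\sim\sqrt{2\log m/c}$, respectively.

The means follow from Corollary 1 and the integral in (21). The first two limit laws follow from Theorem 1 and the continuity of (17) in $p$. In the third case, take $x=\frac12\log\frac c{2\log m}+z$ in (17), so that $y\to\infty$ and $yq\to e^{-z}$. The term $l=1$ tends to $1-(1+e^{-z})^{-2}$. The other terms sum to $O(yq^4)$, which tends to zero. ∎

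### D. Effect of Spare Processors

The first term of (3) gives $\mathbb ED\ge m/(s+1)$, so a bounded number of spare processors cannot remove the linear growth. The next theorem determines how many are needed to recover the order $f$.

**Theorem 3.** *For all $m\ge2$, $c\ge1$ and $s\ge0$, with $\bar k=(m-1)/(2(f-1))$,*

$$\frac{n(f-1)}{s+\bar k}\le\mathbb ED-(H_{n+s}-H_s)\le\frac{n(f-1)}{s+1}. \tag{22}$$

*Let $m\to\infty$, with $c$ and $s$ varying arbitrarily. Then $\mathbb ED=O(f)$ if and only if $\liminf s/n>0$. If $s/n\to\sigma\in(0,\infty)$, then*

$$\mathbb ED\sim\log(1+1/\sigma)+(f-1)/\sigma .$$

*Proof.* Put $\omega_k=m\,\mathbb E[1/J_k]-1\ge0$. By (3), $\mathbb ED=\sum_{k\le n}(1+\omega_k)/(k+s)$. The quantity $\mathbb E[1/J_k]$ is the mean auxiliary time spent with $k$ vacancies. Hence

$$\sum_k\mathbb E\frac1{J_k}=cf,\qquad \sum_kk\,\mathbb E\frac1{J_k}=\sum_{i=1}^m\mathbb E\int_0^\infty v_i(u)\,du=\frac{mc(c+1)}2 .$$

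It follows that $\sum_k\omega_k=n(f-1)$ and $\sum_kk\omega_k=n(m-1)/2$. Thus $\bar k$ is the mean of $k$ under the weights $\omega_k$. Jensen's inequality gives the lower bound in (22), and $k\ge1$ gives the upper bound.

By (2), $\bar k\le n/(2(L-1))=o(n)$. The asymptotic formula and the sufficiency of $\liminf s/n>0$ now follow from (22). If $s/n\to0$ along a subsequence, then both $H_{n+s}-H_s$ and $n/(s+\bar k)$ tend to infinity along it. By (22), $\mathbb ED/f$ is at least the smaller of the two. ∎

### E. Long-Run Behavior of the Selection Game

In the game of [2], $N$ processors choose among $M$ blockchains, and $x_i$ is the fraction in blockchain $i$. Fix $c$ and let $s=0$. Extend $f$ and $d=\mathbb ED$ from $n=2c,3c,\dots$ to nonnegative $C^1$ functions on $[0,\infty)$ that are monotone between consecutive such points. Replacing the formation time $Tf$ by $Td$ in the payoffs of [2] gives

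$$u_i(n)=\frac{\mu_ir_i}{n+\tilde\tau}-\frac{\varsigma f(n)}{Td(n)+g(c)},\qquad 
\dot x_i=x_i\Big(u_i(Nx_i)-\sum_jx_ju_j(Nx_j)\Big). \tag{23}$$

The fee income $\mu_ir_i$, the operator share $\tilde\tau$, the puzzle cost $\varsigma$ and the consensus time $g(c)$ are positive constants. With formation time $Tf$, at most one equilibrium is asymptotically stable [2, Theorem 4]. Under (23), the outcome for a large population depends on the initial state.

**Theorem 4.** *For every $\eta>0$ there is a number $n^*$, independent of $N$, with the following property. If a solution of (23) has $x_i(0)>(1+\eta)x_j(0)$ for all $j\ne i$, then $Nx_j(t)\le n^*$ for all $j\ne i$ and all sufficiently large $t$.*

*Proof.* For fixed $c$, we have $cf(n)\sim\log n$ by [3], and $cd(n)\sim\pi^2n/6$ by Corollary 2. Every payoff therefore satisfies

$$u_j(n)\sim-\frac{6\varsigma}{\pi^2T}\,\frac{\log n}{n}.$$

Since $(\log n)/n$ is eventually decreasing, there is $n_0$ such that $u_i(n')>u_j(n)$ for all $i,j$ whenever $n\ge n_0$ and $n'\ge(1+\eta)n$. Put $n^*=(1+\eta)Mn_0$. We may assume $N>n^*$, so that $\kappa=N/(Mn_0)>1+\eta$.

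An empty blockchain stays empty, so consider $j\neq i$ with $x_j(0)>0$. Take the compact set of states where $x_i\ge(1+\eta)x_l$ for all $l\ne i$ and $x_i\le\kappa x_j$. On this set $x_i\ge1/M$, and hence $Nx_j\ge n_0$. The derivative

$$\frac d{dt}\log\frac{x_i}{x_j}=u_i(Nx_i)-u_j(Nx_j)$$

is therefore bounded below by a positive constant there. Thus no ratio $x_i/x_j$ can be the first to fall to $1+\eta$. Each ratio reaches $\kappa$ in finite time and never returns below it. From then on, $Nx_j\le N/\kappa\le n^*$. ∎

This concentration is driven by cost, since the members of a large network are idle for most of an epoch. It occurs at population sizes where energy costs exceed fees, and it relies on the absence of an exit option, which is also a feature of [2].

## V. Performance Evaluation

In this section, we evaluate the limiting formulas for $s=0$ and $c\sim\gamma\log m$. The entries below are computed from Corollary 2 and are limits as $m\to\infty$.

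| $\gamma=\lim c/\log m$ | $0$ | $0.62$ | $3.26$ | $37.2$ | $174$ |
|---|---|---|---|---|---|
| Puzzles per processor, $f$ | $\infty$ | $4$ | $2$ | $5/4$ | $10/9$ |
| Formation time per committee, $\mathbb ED/m$ | $1.645$ | $1.836$ | $2.125$ | $2.851$ | $3.452$ |
| Committees per puzzle time, $m/\mathbb ED$ | $0.61$ | $0.54$ | $0.47$ | $0.35$ | $0.29$ |

Larger committees reduce the work per processor but lengthen the formation phase. The reason is that the last vacancies then lie in fewer committees, which are harder to hit.

The network processes $m/(T\,\mathbb ED+g(c))$ shards per unit time. Since $S_k\le k$, we have $\Lambda\ge\pi^2/6$. Without spare processors, this rate is therefore at most $(6/\pi^2+o(1))/T$ as $m\to\infty$, for any choice of $c$. At a fixed puzzle difficulty, throughput stays bounded as committees are added.

Spare processors remove this bound. For example, if $f\to5/4$ and the spare processors amount to $10\%$ of the seats, Theorem 3 gives a limiting mean formation time of $(\log11+2.5)T\approx4.90\,T$. Without them, it is asymptotic to about $2.85\,mT$.

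## VI. Conclusion

We have determined the committee formation time of a sharded network of identical, memoryless processors that each take one seat. Without spare processors, the mean per committee is asymptotically a dilogarithmic function of the mean number of puzzles, uniformly in the committee size. When $\log c=o(m)$, the same parameter determines the asymptotic distribution through an explicit deformation of a theta series. A formation time of the order used in [2] requires spare processors in proportion to the number of seats. Without them, and for a fixed committee size, a large population in the selection game concentrates on any blockchain that starts with a fixed relative lead.
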